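# Tabular Offline RL from Outcome-Only Feedback: Logging Memory Has a Computational Price under Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether offline reinforcement learning from one scalar outcome per episode can reach its statistical rate in polynomial time, in a tabular MDP with known dynamics. After a polynomial burn-in, exhaustive search over the class $\Pi$ of deterministic policies has regret of order $\sigma\sqrt{\log|\Pi|\,\mathcal C_{\rm out}/n}$, where $\log|\Pi|=SH\log A$ and $\mathcal C_{\rm out}$ measures coverage. The known polynomial-time guarantees have $d=SHA$ in place of $\log|\Pi|$. Whether this loss is necessary was left open.

We show that the answer depends on the logger's memory. For a known Markov logger, a second-order cone program matches exhaustive search up to an absolute constant. For history-dependent loggers we prove conditional lower bounds. If sparse learning parity with noise (LPN) over fixed prime fields is hard in its usual range, no polynomial-time learner comes within any constant factor. Under a large-field version of the assumption, such a learner needs $d^{\Omega(1)}$ times more episodes. Both bounds apply to learners that compete with the unique optimal policy at confidence $1-1/|\Pi|$. They also apply to learners that compete with any given deterministic policy at confidence $2/3$. The hard loggers use $O(\log d)$ bits of memory and identify every policy value. Removing their memory at fixed occupancies changes the target's coverage by only a constant factor and removes the hardness.

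## 1 Introduction

Tabular reinforcement learning with known dynamics is usually regarded as computationally settled: estimate the rewards, subtract a penalty, and plan. We examine this view when the log contains whole trajectories $\tau_i$ but only their noisy returns,

$$Y_i=\langle\phi(\tau_i),r\rangle+\xi_i .$$

Here $\phi(\tau)\in\{0,1\}^d$ marks the visited stage–state–action triples.

Anonymous (2027) develops this model for loggers that may consult the history of the episode, and gives two kinds of guarantee. A convex program certifies all reward directions at once, at a sample cost proportional to $d=SHA$. A search over deterministic policies certifies only their values, at a cost proportional to $SH\log A$. Remark D.8 of that paper asks whether one learner can have both the running time of the first and the rate of the second. Its Appendix K notes that a separation would need computational lower bounds.

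We supply such bounds and trace them to logging memory. Under a Markov logger, the uncertainty of a policy splits into contributions from its separate decisions. A logger with memory can make these contributions cancel for a hidden combination of actions. Exhaustive search benefits from the cancellation, but finding it is a cryptographic problem.

**Contributions.**

- **No gap for Markov loggers.** For a known Markov logger, we give a polynomial-time pessimistic learner that matches exhaustive search up to an absolute constant, at every confidence level, after a polynomial burn-in (Theorem 3.1).
- **A gap under logging memory.** Under sparse LPN in its usual range, no polynomial-time learner matches exhaustive search up to a constant. Under large-field sparse LPN, the loss is polynomial in $d$. This holds for the optimal policy at confidence $1-1/|\Pi|$, and for deterministic comparators at confidence $2/3$ (Theorem 4.1).
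- **Matched marginals and matched coverage.** Each hard logger has the same occupancies as a Markov logger under which the target's $\mathcal C_{\rm out}$ agrees up to a constant. Neither identification nor the coverage coefficient detects the difficulty (Theorem 4.1).

**Relation to prior work.** Jia et al. (2025), Yuan et al. (2025) and Ren and Xie (2026) relate outcome supervision to state–action coverage for Markov data. Jajoo (2026) and Luo et al. (2026) prove information-theoretic lower bounds for history-dependent logging in POMDPs. Earlier computational separations in RL rely on large state spaces and function approximation (Kane et al., 2022; Golowich et al., 2024). Our hard instances have one state per stage.

The closest geometry appears in sparse regression. Zhang et al. (2014) and Gupte et al. (2024) prove hardness for estimators with sparse output. Buhai et al. (2024) and Kelner et al. (2024) treat arbitrary estimators, assuming that a sparse low-variance direction is hard to detect. We also hide such a direction. Here it must be a policy, the design must come from a logger, and the learner may return any stochastic policy.

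Table 1: Leading factor multiplying $\sigma^2\mathcal C_{\rm out}/\varepsilon^2$ in the number of episodes needed for regret $\varepsilon$.

| Work | Logger | Learner | Factor |
|---|---|---|---|
| Anonymous (2027), Thm. D.12 | any | exhaustive | $O(SH\log A)$ |
| Anonymous (2027), Thms. D.4, D.13 | any | polynomial time | $O(SHA)$ |
| Theorem 3.1 | Markov, known | polynomial time | $O(SH\log A)$ |
| Theorem 4.1(a), under Assumption 1 | with memory | polynomial time | not $O(SH\log A)$ |
| Theorem 4.1(b), under Assumption 2 | with memory | polynomial time | at least $d^{\Omega(1)}SH\log A$ |

## 2 Outcome-Only Model and Sample Overhead

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, known dynamics, and an unknown reward $r\in[0,1]^d$. The data are $n$ independent episodes from a logger $\mu$. Given the trajectory, the noise is mean-zero and $\sigma$-subgaussian, with $\sigma>0$. A policy $\pi$ has occupancy $d^\pi=\mathbb E_\pi\phi$ and value $V^\pi=\langle d^\pi,r\rangle$.

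Write $F_v(\tau)=\langle\phi(\tau),v\rangle$ and $\Sigma_\mu=\mathbb E_\mu[\phi\phi^\top]$. Let $\omega$ be the smallest positive eigenvalue of $\Sigma_\mu$. The outcome coefficient is

$$\mathcal C_{\rm out}(\pi;\mu)=\sup_v\frac{\langle d^\pi,v\rangle^2}{\mathbb E_\mu F_v^2},$$

with $0/0=0$. It equals $d^{\pi\top}\Sigma_\mu^\dagger d^\pi$ when $d^\pi\in\operatorname{range}(\Sigma_\mu)$, and is infinite otherwise. The *Markovization* $\bar\mu$ is the Markov policy with the same occupancy as $\mu$. Let $\Pi$ be the set of deterministic Markov policies, and put

$$L=\log|\Pi|=SH\log A .$$

A learner receives the dynamics, an explicit description of the logger, $\sigma$, a confidence parameter $\delta$, and the data. It returns a possibly stochastic Markov policy $\hat\pi$. It is *efficient* if it runs in randomized time polynomial in the input length and $\log(1/\delta)$.

**Definition 2.1 (Overhead).** A learner has overhead $\Gamma$ if, for some polynomial $P$ and every $n\ge P(d,1/\omega,\log(1/\delta))$, with probability at least $1-\delta$,

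$$V^\pi-V^{\hat\pi}\le\sigma\sqrt{\frac{\Gamma\,\big(L+\log(1/\delta)\big)\,\mathcal C_{\rm out}(\pi;\mu)}{n}} .\tag{1}$$

We distinguish three requirements.

- The *full form* requires (1) for every $\delta$, simultaneously for all $\pi\in\Pi$.
- The *optimal form* requires it only for $\delta=1/|\Pi|$, and only when $\pi$ is the unique optimal policy.
- The *comparator form* requires it only for $\delta=1/3$, separately for each $\pi\in\Pi$.

Thus $\Gamma$ multiplies the number of episodes. Our upper bounds give the full form, and our lower bounds exclude each of the two weaker forms. The benchmark is the finite-class bound of Anonymous (2027, Theorem D.12), reproved in Appendix A.

**Proposition 2.2 (Exhaustive search).** *For every logger, exhaustive search over $\Pi$ has overhead $48$ in the full form.*

The efficient ridge learner of that paper has overhead $O(d/L)=O(A/\log A)$.

## 3 Efficient Pessimism for Markov Loggers

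Let $\mu$ be Markov. For a triple $t=(h,s,a)$ with $d^\mu_t>0$, put

$$\nu_t^2=\frac{1-\mu_h(a\mid s)}{d^\mu_t}.$$

Let $\mathcal K_\mu$ be the polytope of occupancies supported on such triples. On it, define the convex function

$$\Psi(x)=\Big[1+\sum_{h,s}\Big(\sum_a x_{h,s,a}\,\nu_{h,s,a}\Big)^2\Big]^{1/2}.$$

**Mixed-norm pessimism (Algorithm 1).**

1. Compute the minimum-norm least-squares estimate $\hat r$, and set $\beta=11\sigma\sqrt{(L+\log(1/\delta))/n}$.
2. Maximize $\langle x,\hat r\rangle-\beta\Psi(x)$ over $\mathcal K_\mu$ to accuracy $\beta/10$.
3. Return a Markov policy with the resulting occupancy.

Step 2 is a second-order cone program of polynomial size. The use of a non-Euclidean penalty follows Li et al. (2022).

**Theorem 3.1 (No gap without memory).** *Suppose the logger is Markov and $n\ge8(H/\omega)\log(2d/\delta)$. Then Algorithm 1 satisfies (1) in the full form with $\Gamma=24^2$.*

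**Proof idea.** For a Markov logger, the score functions of different decisions are orthogonal. Consequently $\Psi^2$ equals $\mathcal C_{\rm out}$ on deterministic policies. The dual of the mixed norm selects one action at each state, so controlling it costs a union bound over $\Pi$. Appendix A gives the proof.

## 4 Computational Lower Bounds under Logging Memory

In the problem $\mathrm{SLPN}(N,m,q,\eta)$, the input consists of $m$ independent linear forms in $N$ variables over $\mathbb F_q$, with right-hand sides $y_i$. Each form has four distinct random variables and random nonzero coefficients.

- In the *planted* case, $y_i$ is the value of form $i$ at a common uniform secret $\alpha^\star$. Independently with probability $\eta$, it is replaced by a uniform element.
- In the *null* case, the $y_i$ are independent and uniform.

The problem is *hard* if every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.

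**Assumption 1 (Usual range).** For every prime $q$ and all constants $\eta,\varepsilon\in(0,1)$, $\mathrm{SLPN}(N,\lfloor N^{2-\varepsilon}\rfloor,q,\eta)$ is hard.

**Assumption 2 (Large field).** For some $\gamma\in(0,1)$, $\mathrm{SLPN}(N,\lfloor N^{2+\gamma}\rfloor,q,N^{-\gamma})$ is hard, where $q$ is the least prime that is at least $N$.

Sparse LPN goes back to Alekhnovich (2003), and is used over general fields by Applebaum et al. (2017) and Dao et al. (2023). For $k$-sparse equations, the customary conjecture allows $m\ll N^{k/2}$; see Bangachev et al. (2024) and Bogdanov et al. (2025). Assumption 1 is the case $k=4$.

Assumption 2 goes beyond $N^2$ equations and is less studied. Its evidence is that known polynomial-time refutation over $\mathbb F_q$ needs about $qN^2$ equations, with nearly matching sum-of-squares lower bounds (Kocurek and Manohar, 2025).

**Theorem 4.1 (Computational price of logging memory).** *The following statements hold for the optimal form and for the comparator form of Definition 2.1.*

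*(a) Under Assumption 1, no efficient learner has constant overhead.*

*(b) Under Assumption 2, no efficient learner has overhead $d^{\gamma/40}$.*

*They remain true if (1) is required only when all of the following hold:*

1. *$S=1$ and $\sigma=1$.*
2. *The logger draws one of at most $2d^2$ listed action sequences and plays it.*
3. *Every policy has finite $\mathcal C_{\rm out}$, and $\omega\ge d^{-13}$.*
4. *The policy $\pi$ in (1) satisfies*
$$\tfrac12\,\mathcal C_{\rm out}(\pi;\bar\mu)\le\mathcal C_{\rm out}(\pi;\mu)\le124\,\mathcal C_{\rm out}(\pi;\bar\mu).$$

By property 4, Proposition 2.2 applied to $\mu$ and Theorem 3.1 applied to $\bar\mu$ give the same bound up to a constant. Only the second is efficiently attainable. Under Assumption 2, the dependence on the number of actions changes from logarithmic to polynomial.

**Proof idea.** Each action carries a vector $b\in\mathbb Z^m$, with one coordinate per equation. Up to a public baseline, its reward is proportional to $\langle w,b\rangle$ for an unknown sign vector $w$. The logger measures these linear relations accurately but gives only a faint view of each $w_i$. The uncertainty of a policy is therefore governed by the length of the sum $u$ of its vectors.

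We split every equation into two halves. A *block* action assigns a few variables and contributes the integer values of many half-equations. The sign $w_i$ is hidden as a shift of about $q/g$ in equation $i$, where $g$ is a large parameter.

At the secret, the two halves cancel and leave this shift. The main exception is a $1/g$ fraction of equations that wrap around modulo $q$, and *correction* actions repair those. The resulting $u$ is short and aligned with $w$, so its squared signal-to-noise ratio is about $m/\log^2g$. Yet $L=O((m/g)\log g)$, since each block serves many equations and corrections are rare.

A learner with overhead well below $g/\log^3g$ must therefore find a valuable policy. In the null case, no learner can. Finally, a reward perturbation of small Kullback–Leibler cost makes the planted policy uniquely optimal, which handles the optimal form.

Three ingredients have precedents in cryptography. Outputs depending on two blocks occur in block-local generators (Lin and Tessaro, 2017). The rarity of wraparound underlies share lifting (Boyle et al., 2019). Sparse corrections to a noisy computation occur in Jain et al. (2021). Appendices B–D give the complete reduction.

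## 5 Discussion and Limitations

Under either assumption, logging memory can be costly even when it leaves identification and the target's coverage essentially unchanged. The cost arises in a tabular problem where planning is trivial and the logger is known.

**Limitations.** The lower bounds are conditional, and the polynomial gap uses the less established assumption. Its exponent is small, so the best efficient overhead is not determined: the known upper bound is $O(A/\log A)$. The proof does not exclude a learner that competes only with the exactly optimal policy and only at constant confidence. The hard loggers are engineered and use large action sets. Theorem 3.1 requires the logging probabilities and a spectral burn-in.

## A Upper Bounds

Let $\phi_i=\phi(\tau_i)$, $\Lambda=\sum_i\phi_i\phi_i^\top$ and $\hat r=\Lambda^\dagger\sum_i\phi_iY_i$.

**Lemma A.1 (Least squares).** *If $n\ge8(H/\omega)\log(2d/\delta)$, then $\Lambda\succeq\frac n2\Sigma_\mu$ with probability at least $1-\delta/2$. Given such a design, every fixed $y\in\operatorname{range}(\Sigma_\mu)$ and $x>0$ satisfy*

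$$\mathbb P\Big(\langle y,\hat r-r\rangle>2\sigma\sqrt{x\,y^\top\Sigma_\mu^\dagger y/n}\Big)\le e^{-x}.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). A sum of $n$ independent positive semidefinite matrices of dimension at most $d$, each with mean $I$ and norm at most $R$, has an eigenvalue below $n/2$ with probability at most $de^{-n/(8R)}$. Apply this to the whitened features on $\operatorname{range}(\Sigma_\mu)$, with $R=H/\omega$.

On the resulting event, $\Lambda$ and $\Sigma_\mu$ have the same range. Hence $\langle y,\hat r-r\rangle=\sum_i\langle\Lambda^\dagger y,\phi_i\rangle\xi_i$. This sum has subgaussian variance proxy $\sigma^2y^\top\Lambda^\dagger y\le2\sigma^2y^\top\Sigma_\mu^\dagger y/n$. ∎

*Proof of Proposition 2.2.* Take $x=\log(4|\Pi|/\delta)\le3(L+\log(1/\delta))$. With probability at least $1-\delta$, every $\pi\in\Pi$ with finite coefficient has estimation error at most $2\sigma\sqrt{x\,\mathcal C_{\rm out}(\pi;\mu)/n}$. Choose the policy with the largest lower confidence bound. It loses at most twice this amount against $\pi$. ∎

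For a Markov logger and $t=(h,s,a)$ with $d^\mu_t>0$, define the score

$$\psi_t(\tau)=\mathbf 1\{s_h=s\}\,\frac{\mathbf 1\{a_h=a\}-\mu_h(a\mid s)}{d^\mu_t}.$$

**Lemma A.2 (Markov geometry).** *Let $\mu$ be Markov. For every $x\in\mathcal K_\mu$ and every $v$,*

$$\langle x,v\rangle=\mathbb E_\mu F_v+\sum_tx_t\,\mathbb E_\mu[\psi_tF_v].\tag{2}$$

*If $\pi\in\Pi$ and $d^\pi\in\mathcal K_\mu$, then*

$$\mathcal C_{\rm out}(\pi;\mu)=1+\sum_t(d^\pi_t\nu_t)^2=\Psi(d^\pi)^2 .$$

*Proof.* By the Markov property, $\mathbb E_\mu[\psi_tF_v]$ is the advantage $Q^\mu_h(s,a)-V^\mu_h(s)$ for the reward $v$. So (2) is the performance-difference identity (Kakade and Langford, 2002).

Each $\psi_t$ has mean zero given the history up to $s_h$, and $\mathbb E_\mu\psi_t^2=\nu_t^2$. Scores at different stages are therefore orthogonal. Scores at different states of one stage have disjoint supports.

The function $\psi=1+\sum_td^\pi_t\psi_t$ is itself of the form $F_{v_0}$. By (2), $\langle d^\pi,v\rangle=\mathbb E_\mu[\psi F_v]$. Cauchy–Schwarz, with equality at $v_0$, gives $\mathcal C_{\rm out}=\mathbb E_\mu\psi^2$. A deterministic policy uses at most one action at each $(h,s)$, so the terms of $\psi$ are orthogonal. ∎

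*Proof of Theorem 3.1.* Condition on the design event of Lemma A.1, and put $v=\hat r-r$. For $\pi\in\Pi$, form a vector $z^\pi$ with the following coordinates:

- the number $\mathbb E_\mu F_v$;
- the numbers $\mathbb E_\mu[\psi_tF_v]/\nu_t$, for all $t=(h,s,\pi_h(s))$ with $d_t^\mu>0$ and $\nu_t>0$.

Its dimension is at most $2SH$. By orthogonality, a unit linear combination of its coordinates equals $\mathbb E_\mu[\psi F_v]$ for some $\psi$ with $\mathbb E_\mu\psi^2=1$. This is $\langle y,v\rangle$ for $y=\mathbb E_\mu[\psi\phi]$, which lies in $\operatorname{range}(\Sigma_\mu)$ and satisfies $y^\top\Sigma_\mu^\dagger y\le1$.

For each $\pi$, apply Lemma A.1 on a $1/2$-net of the unit sphere, of size at most $5^{2SH}$. Use

$$x=\log\big(2\cdot5^{2SH}|\Pi|/\delta\big)\le7\big(L+\log(1/\delta)\big).$$

With total failure probability at most $\delta$, we obtain $\max_\pi\|z^\pi\|_2\le4\sigma\sqrt{x/n}\le\beta$.

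At each $(h,s)$, select the action that maximizes $|\mathbb E_\mu[\psi_tF_v]|/\nu_t$. Triples with $\nu_t=0$ contribute nothing to (2). Then (2) and Cauchy–Schwarz give

$$|\langle x',v\rangle|\le\beta\Psi(x')\qquad\text{for all }x'\in\mathcal K_\mu .$$

If $\pi\in\Pi$ has finite coefficient, then $d^\pi\in\mathcal K_\mu$. Approximate optimality of the output yields

$$V^{\hat\pi}\ge\langle d^\pi,\hat r\rangle-\beta\Psi(d^\pi)-\beta/10\ge V^\pi-2.1\,\beta\,\Psi(d^\pi).$$

Lemma A.2 completes the proof. ∎

## B The Hard Instance

This appendix builds an instance from the equations and computes its coverage. Appendix C analyzes the reduction, and Appendix D chooses its parameters.

### B.1 Parameters and blocks

Write form $i$ as $\ell_i+\ell_i'$, where $\ell_i$ contains its first two terms and $\ell_i'$ its last two. We call $i\in[m]$ a *row*.

A *block system* $\mathcal I$ consists of two partitions of $[m]$, into left blocks and right blocks, and depends only on the forms. For a left block $I$, let $X_I$ be the set of variables occurring in $\ell_i$ for $i\in I$. For a right block use $\ell'_i$. Note that $\sum_{I\in\mathcal I}|I|=2m$.

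Fix integers $g,A,D$, with $A$ polynomial in $N$, such that:

- **(P1)** $g\ge10^6$, $q\ge g$, $\eta\le g^{-2}$, $m\ge g^4$, and $g^3$ divides $m$.
- **(P2)** $A\ge2m+1$, $D\ge\log A$, and $(qD+1)\log A\le m/g$.
- **(P3)** Every block has $|I|\le D$ and $q^{|X_I|}<A$. Moreover, $|\mathcal I|\log A\le m/g^3$.

Put

$$\Delta=\lfloor q/g\rfloor,\quad G=g^3,\quad J=\lceil G\Delta/q\rceil,\quad B=\Big\lfloor\frac{\log A}{\log(2G+1)}\Big\rfloor,\quad U=qD .$$

Then $q/(2g)\le\Delta\le q/g$, $g^2/2\le J\le g^2$, and $1\le B\le D$.

### B.2 Stages and actions

Draw $w\in\{\pm1\}^m$ and $o\in\mathbb F_q^m$ uniformly and independently. Let $[z]\in\{0,\dots,q-1\}$ denote the representative of $z$ modulo $q$. Let $\mathbf e_i$ be the unit vectors of $\mathbb Z^m$.

There is one state per stage. Each action $a$ at stage $h$ carries a vector $b(h,a)\in\mathbb Z^m$, and distinct actions may carry equal vectors. Every stage has a *default* action with vector $0$.

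- **Block stages.** There is one stage for each $I\in\mathcal I$, with an action for each assignment $\alpha\in\mathbb F_q^{X_I}$. Its vector vanishes outside $I$. For $i\in I$, the entry is
$$[\ell_i(\alpha)+o_i]\quad\text{(left block)},\qquad-[\,y_i-\ell_i'(\alpha)+o_i-\Delta w_i\,]\quad\text{(right block)}.$$
- **Correction stages.** Divide the rows into groups of size $G$, and give each group $J$ *slots*. A slot holds $0$, or $\pm q\mathbf e_i$ for a row $i$ of its group. Bundle all slots into stages of $B$ slots each, the last possibly smaller. An action fills the slots of its stage and carries their sum. The default fills them all with $0$.
- **Meter stages.** There are $U$ further stages, with actions $0$ and $\pm\mathbf e_i$ for $i\in[m]$.

Each stage has at most $A$ actions. Pad it to exactly $A$ with *spare* actions of vector $0$. All vectors satisfy $\|b\|_1\le U$.

The horizon is $H=|\mathcal I|+\lceil mJ/(GB)\rceil+U$. Since $\log A\le2B\log(2G+1)\le8B\log g$, conditions (P2) and (P3) give

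$$\frac m{2g}\le L\le\frac{10\,m\log g}{g}.\tag{3}$$

### B.3 Logger and rewards

The logger draws one sequence from the following list. Unmentioned stages play the default.

- **Probes.** Probe $i$ plays $\mathbf e_i$ at the first meter stage. It has probability $p_0=d^{-7}$.
- **Calibrations.** For each assignment or non-default correction action $(h,a)$, the sequence $\tau_{h,a}$ plays that action. It also plays signed unit vectors summing to $-b(h,a)$ at the first $\|b(h,a)\|_1$ meter stages. Each calibration of block $I$ has probability
$$p_I=\frac{p_0\,g^2}{q^2|I|}\le p_0 .$$
- **Reference sequences.** These are the all-default sequence $\tau_0$ and each spare action played alone. They also include, for every row $i$ and distinct meter stages $j\ne j'$, the sequence playing $\mathbf e_i$ at $j$ and $-\mathbf e_i$ at $j'$.

Let $\mathcal N$ consist of the reference sequences and the correction calibrations. Its members share the remaining probability equally. The list has at most $2d^2$ sequences, and those outside $\mathcal N$ have total probability at most $dp_0$. So each member of $\mathcal N$ has probability $p_1\ge1/(4d^2)$. The action vectors of every listed sequence, except the probes, sum to zero.

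Let $T\ge16U$ be an integer, chosen in Appendix C, and set

$$n=T^2/p_0,\qquad\lambda=1/\lceil400\log g\rceil,\qquad\rho=\lambda/T .$$

The baseline $r_0$ equals $1/4$ on the meter actions $\pm\mathbf e_i$, and $1/2$ on all other actions. The reward is

$$r(h,a)=r_0(h,a)+\rho\,\langle w,b(h,a)\rangle\in[0,1].$$

The outcome of a listed sequence is $F_{r_0}(\tau)$ plus a random sign with mean $F_{r-r_0}(\tau)$. This mean is $\rho w_i$ on probe $i$ and zero on the other listed sequences. The centered noise is $1$-subgaussian.

### B.4 Coverage

Call $\pi\in\Pi$ *regular* if it plays an assignment at every block stage, a non-default correction at every correction stage, and the default at every meter stage. Let $u(\pi)$ be the sum of its vectors, and put

$$C_0=\sum_{I\in\mathcal I}\frac1{p_I}=\frac{2q^2m}{g^2p_0}.$$

**Lemma B.1 (Geometry of the logger).** *Every policy has finite $\mathcal C_{\rm out}$, and $\omega\ge d^{-13}$. For regular $\pi$,*

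$$C_0\le\mathcal C_{\rm out}(\pi;\mu)\le\frac{\|u(\pi)\|_2^2+1}{p_0}+C_0,\qquad\frac{C_0}2\le\mathcal C_{\rm out}(\pi;\bar\mu)\le2C_0 .$$

*Proof.* Fix $v$. Write $F=F_v$ and $\|F\|^2=\mathbb E_\mu F^2$. Decompose $F(\tau)=F(\tau_0)+\sum_hf_h(a_h)$, with each $f_h$ zero at the default. Put $\vartheta=\max_{\mathcal N}|F|$, and let $\theta_i$ be the value of $F$ on probe $i$.

*Meters.* At the first meter stage, $f(\mathbf e_i)$ is within $\vartheta$ of $\theta_i$. For distinct meter stages, $|f_j(\mathbf e_i)+f_{j'}(-\mathbf e_i)|\le2\vartheta$. Since $U\ge3$, at most three such relations connect any meter action $\pm\mathbf e_i$ to the action $\mathbf e_i$ at the first meter stage. Hence every $f_j(\pm\mathbf e_i)$ is within $7\vartheta$ of $\pm\theta_i$. Substituting this into a calibration gives

$$\big|f_h(a)-F(\tau_{h,a})-\langle\theta,b(h,a)\rangle\big|\le8U\vartheta .\tag{4}$$

*Upper bound.* Let $\tau_I$ be the calibration of the action that $\pi$ plays in block $I$. Summing (4) over the actions of $\pi$ gives

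$$|\langle d^\pi,v\rangle|\le|\langle\theta,u(\pi)\rangle|+\sum_I|F(\tau_I)|+10HU\vartheta .$$

Also,

$$p_0\|\theta\|_2^2+\sum_Ip_IF(\tau_I)^2+p_1\vartheta^2\le\|F\|^2 .$$

Cauchy–Schwarz now gives the upper bound, because $100H^2U^2/p_1\le400d^6\le1/p_0$.

*Lower bound.* Each assignment action occurs in exactly one listed sequence. Let $v$ equal $1/p_I$ on the action of $\pi$ in block $I$, for every $I$, and zero elsewhere. Then $\langle d^\pi,v\rangle=\|F\|^2=C_0$.

*Markovization.* Lemma A.2 gives

$$\mathcal C_{\rm out}(\pi;\bar\mu)=1+\sum_h\Big(\frac1{d^\mu(h,a_h)}-1\Big).$$

The marginal is $p_I\le1/2$ at block $I$, and at least $p_1$ at the other stages. Both bounds follow, since $1+H/p_1\le2/p_0\le C_0$.

*Spectrum.* Every listed sequence has probability at least $d^{-9}$, so $|F|\le d^{9/2}\|F\|$ on the list. The meter bound, (4) and the spare sequences then give $|f_h(a)|\le10Ud^{9/2}\|F\|$ for all actions.

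Define $v'(h,a)=v(h,\text{default})-F(\tau_0)/H$. Then $F_{v'}$ vanishes on every trajectory, and

$$\|v-v'\|_2^2\le121\,U^2d^{10}\|F\|^2\le d^{13}\|F\|^2 .$$

If $\|F\|=0$, then $v=v'$, so every policy has finite coefficient. If $v\in\operatorname{range}(\Sigma_\mu)$, then $v\perp v'$ and $\|v\|_2\le\|v-v'\|_2$. This gives $\omega\ge d^{-13}$. ∎

**Lemma B.2 (Block fluctuations).** *Let $M_I=\max_a|\langle w,b(I,a)\rangle|$. In both the planted and the null case,*

$$\mathbb E M_I^2\le8q^2|I|\log A .$$

*Proof.* Condition on the forms and on $y$. The vectors of a left block depend only on $o$. Those of a right block depend only on $y+o-\Delta w$, which is uniform given $w$. So the vectors of any single block are independent of $w$.

Given these vectors, each $Z=\langle w,b\rangle$ has subgaussian variance proxy $V=q^2|I|$. Therefore $\mathbb Ee^{Z^2/(4V)}\le\sqrt2$. Jensen's inequality gives $\mathbb EM_I^2\le4V\log(\sqrt2A)\le8V\log A$. ∎

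## C The Reduction

**Proof roadmap.** In the planted case, the secret defines a valuable and well-covered policy (Lemma C.1). That policy is uniquely optimal for a nearby reward (Lemma C.2). In the null case, no learner finds a valuable policy (Lemma C.3). Throughout, put

$$\mathsf g=\rho qm/g .$$

**Lemma C.1 (The planted policy).** *In the planted case there is a regular policy $\pi^\circ$ that fills every slot with some $qw_i\mathbf e_i$. With probability at least $0.9$, it satisfies*

$$V_r^{\pi^\circ}\ge H/2+\mathsf g/3,\qquad\mathcal C_{\rm out}(\pi^\circ;\mu)\le62\,C_0 .$$

*Proof.* At each block stage, play the restriction of $\alpha^\star$. Let $z_i=[\ell_i(\alpha^\star)+o_i]$. These numbers are independent, uniform, and independent of $w$.

Say that row $i$ *wraps* if $z_i-\Delta w_i\notin\{0,\dots,q-1\}$. Rows wrap independently with probability $\Delta/q$. If equation $i$ is noiseless, its two blocks together contribute

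$$z_i-[z_i-\Delta w_i]=\Delta w_i-qw_i\,\mathbf 1\{i\text{ wraps}\}.$$

In each group, choose $J$ distinct rows, including as many wrapping rows as possible. Fill the slots with $qw_i\mathbf e_i$ for these rows.

Call a row *bad* if its equation is noisy, if it wraps and is not chosen, or if it is chosen and does not wrap. A group with $R$ wrapping rows has $|R-J|$ rows of the last two kinds. Since $\operatorname{Var}R\le g^2$ and $|J-\mathbb ER|\le1$, we have $\mathbb E|R-J|\le2g$. The expected number of bad rows is thus at most $3m/g^2$. With probability at least $0.9$, there are at most $30m/g^2$.

Let $u=u(\pi^\circ)$. Good rows have $u_i=\Delta w_i$, and bad rows have $|u_i|\le2q$. Hence

$$\|u\|_2^2\le\frac{121q^2m}{g^2},\qquad\langle w,u\rangle\ge\frac{qm}{2g}-\frac{90qm}{g^2}\ge\frac{qm}{3g}.$$

Now use $V_r^{\pi^\circ}=H/2+\rho\langle w,u\rangle$ and Lemma B.1. ∎

**Lemma C.2 (Making it optimal).** *In the planted case, with probability at least $0.95$, there is a reward $r'\in[0,1]^d$ with the following properties.*

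*(i) $\pi^\circ$ is the unique optimal policy for $r'$.*

*(ii) $V_r^{\pi^\circ}-V_r^\pi\le V_{r'}^{\pi^\circ}-V_{r'}^\pi$ for every $\pi$.*

*(iii) The laws of the data satisfy $\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\le L/50$. Here outcomes under $r'$ are $F_{r_0}(\tau)$ plus a sign with mean $F_{r'-r_0}(\tau)$.*

*Proof.* Add $2\rho M_I$ to the reward of $\pi^\circ$'s action in each block $I$. Then add a small $\zeta>0$ to each of its $H$ actions. Since $M_I\le U$ and $\rho U\le1/16$, the rewards and the sign means are admissible for small $\zeta$.

The first addition makes the block actions optimal. The correction actions already attain the largest possible value of $\langle w,b\rangle$. The defaults are optimal at meter stages because $1/4+\rho<1/2$. Adding $\zeta$ breaks all ties, which proves (i). The perturbation is nonnegative and $\pi^\circ$ collects all of it, which proves (ii).

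At $\zeta=0$, the outcome law changes only on the calibrations $\tau_I$ of $\pi^\circ$'s block actions. There the mean of the sign moves from $0$ to $x=2\rho M_I$, at divergence $-\frac12\log(1-x^2)\le x^2$. Since $n\rho^2=\lambda^2/p_0$, the total divergence is at most

$$4\lambda^2g^2\sum_I\frac{M_I^2}{q^2|I|}.$$

By Lemma B.2, (P3) and (3), its expectation is at most $32\lambda^2m/g\le64\lambda^2L$. With probability at least $0.95$, it is at most $1280\lambda^2L\le L/100$. Continuity in $\zeta$ gives (iii). ∎

**Lemma C.3 (The null case).** *In the null case, every learner, efficient or not, satisfies*

$$\mathbb P\big(V_r^{\hat\pi}\ge H/2+\mathsf g/4\big)\le0.1 .$$

*Proof.* Now $y-\Delta w$ is uniform and independent of $(w,o)$. So all action vectors, and hence the logger, are jointly independent of $w$. The learner's input depends on $w$ only through the probe outcomes.

Let $Z_i$ be the sum of the signs observed on probe $i$. Given the learner's input and randomness, the $w_i$ are independent, with means

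$$\bar w_i=\tanh(Z_i\operatorname{artanh}\rho),\qquad|\bar w_i|\le2\rho|Z_i| .$$

Since $np_0=T^2$,

$$\mathbb Ee^{\pm Z_i/T}\le\exp\!\Big(T^2\big(\cosh\tfrac1T-1+\rho\sinh\tfrac1T\big)\Big)\le e^{1+2\lambda}\le e^2 .$$

Within any group, therefore, $\mathbb E\max_i|Z_i|\le T(2+\log2G)$. It follows that $\mathbb E\max_i|\bar w_i|\le8\lambda\log g\le1/50$.

Let $qx$ be the expected sum of the correction vectors under $\hat\pi$. The restriction of $x$ to each group has $\ell_1$ norm at most $J$. Splitting $w=\bar w+(w-\bar w)$ gives

$$\mathbb E|\langle w,x\rangle|\le\frac{mJ}{50\,G}+J\sqrt{m/G}\le\frac m{50\,g}+\frac m{g^{3/2}} .$$

By Lemma B.2 and Cauchy–Schwarz,

$$\mathbb E\sum_IM_I\le4q\sqrt{m\,|\mathcal I|\log A}\le\frac{4qm}{g^{3/2}} .$$

No meter action has reward above $1/2$. Hence

$$V_r^{\hat\pi}-H/2\le\rho\Big(\sum_IM_I+q\,|\langle w,x\rangle|\Big).$$

The right side is nonnegative, with expectation at most $\mathsf g\,(1/50+5/\sqrt g)\le\mathsf g/40$. Markov's inequality finishes the proof. ∎

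**Proposition C.4 (From learning to distinguishing).** *Suppose that a block system satisfying (P1)–(P3) can be computed in polynomial time. Suppose also that an efficient learner has, in the optimal form or the comparator form, overhead*

$$\Gamma\le10^{-11}\,g/\log^3g$$

*on the instances described in Theorem 4.1. Then the planted and null cases can be distinguished in polynomial time with advantage at least $1/3$.*

*Proof.* Build the instance of Appendix B. Choose $T$ polynomially large, so that $n$ exceeds the learner's burn-in. This is possible because $1/\omega\le d^{13}$ and $\log(1/\delta)\le L$ in both forms.

The distinguisher knows $w$, so it can sample the data under $r$, up to negligible total-variation error. It runs the learner, and answers "planted" if

$$V_r^{\hat\pi}\ge H/2+\mathsf g/4 .$$

By Lemma C.3, it gives this answer with probability at most $0.1$ in the null case.

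In the planted case, work on the event of Lemma C.1. By Lemma B.1, the instance and the policy $\pi^\circ$ have properties 1–4 of Theorem 4.1. In either form, the square of the right side of (1) for $\pi^\circ$ is at most

$$\frac{\Gamma\cdot2L\cdot62C_0}{n}=\mathsf g^2\cdot\frac{248\,\Gamma L}{\lambda^2m}\le\Big(\frac{\mathsf g}{12}\Big)^2 .$$

The last step uses (3) and $\lambda\ge1/(401\log g)$. Since $1/3-1/12=1/4$, the distinguisher answers "planted" whenever $V_r^{\pi^\circ}-V_r^{\hat\pi}\le\mathsf g/12$.

In the comparator form, this happens with conditional probability at least $2/3$. The overall probability is then at least $0.6$.

In the optimal form, work also on the event of Lemma C.2. Let $E$ be the event that $V_{r'}^{\pi^\circ}-V_{r'}^{\hat\pi}>\mathsf g/12$. The learner's guarantee for the reward $r'$ gives $\mathbb P_{r'}(E)\le e^{-L}$. Data processing gives

$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\ge\mathbb P_r(E)\log\frac1{\mathbb P_{r'}(E)}-\log2 .$$

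Hence $\mathbb P_r(E)\le1/50+(\log2)/L\le0.05$. Outside $E$, Lemma C.2(ii) shows that the distinguisher answers "planted". The overall probability is at least $0.8$. ∎

## D Block Systems and Proof of Theorem 4.1

It remains to meet (P1)–(P3). We take $N$ sufficiently large and discard surplus equations. On each side, a row determines the ordered pair of variables in its half-equation.

**Part (a).** Suppose an efficient learner has constant overhead $\Gamma$. Choose a constant $g\ge10^6$ with $\Gamma\le10^{-11}g/\log^3g$, and a prime $q\in[g,2g]$. Put $k=g^4$ and $\eta=g^{-2}$. Let $m$ be the largest multiple of $g^3$ not exceeding $N^{2-1/(2k)}$. Set $A=2m+1$ and $D=\lceil k^2\log A\rceil$. Then (P1) and (P2) hold.

On each side, view the rows as edges of a bipartite multigraph on two copies of $[N]$. While the remaining edges contain a complete bipartite graph $K_{k,k}$, remove one row for each of its $k^2$ edges and call these rows a *piece*. Exhaustive search does this in time $N^{O(k)}$.

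A bipartite graph with $N$ vertices per side and no $K_{k,k}$ has $O_k(N^{2-1/k})$ edges (Kővári et al., 1954). So only $o(m)$ distinct pairs remain. Group the remaining rows by their pair, and cut each such class into as few pieces of at most $k^2$ rows as possible. Each side now has at most $3m/k^2$ pieces, each with at most $k^2$ rows and $2k$ variables.

Form blocks by merging

$$j=\Big\lfloor\frac{\log(2m)}{2k\log q}\Big\rfloor$$

pieces at a time, the last block possibly from fewer. Then $|I|\le k^2j\le D$ and $q^{|X_I|}\le2m<A$. Moreover,

$$|\mathcal I|\log A\le\Big(\frac{6m}{k^2j}+2\Big)\log A\le\frac{13\,m\log q}{k}\le\frac m{g^3}.$$

Thus (P3) holds. Proposition C.4 contradicts Assumption 1 with $\varepsilon=1/(2k)$.

**Part (b).** Here $N\le q\le2N$ and $\eta=N^{-\gamma}$. Put

$$g=\lfloor N^{\gamma/4}\rfloor,\qquad m=N^2g^4,\qquad D=g^4,\qquad A=\max\{2m+1,\;q^2+1\}\le N^4 .$$

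Condition (P1) holds. So does (P2), since $(2Ng^4+1)\log A\le N^2g^3$.

On each side, group the rows by their pair, and cut each class into as few blocks of at most $D$ rows as possible. This gives at most $N^2+m/D=2N^2$ blocks per side, each with two variables. Hence

$$|\mathcal I|\log A\le16N^2\log N\le N^2g=m/g^3,$$

and (P3) holds.

Finally, $H\le L\le m\le N^3$, so $d=HA\le N^7$. Therefore

$$d^{\gamma/40}\le N^{\gamma/5}\le10^{-11}g/\log^3g .$$

By Proposition C.4, an efficient learner with overhead $d^{\gamma/40}$ would contradict Assumption 2. ∎
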